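# How Accurately Do SVM Margins Encode Class Probabilities? A Sharp Large-Sample 1/d Law for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output codes are often decoded by converting the margins of support vector machines (SVMs) into probabilities, although the population minimizer of the hinge loss records only which label is more likely. We determine how much the margins of the trained machine say. We take a Matérn kernel of smoothness ν on ℝ^d, keep the kernel and the cost parameter fixed, use no offset, and let first the sample size and then d grow. The input density and the class probabilities are assumed continuous almost everywhere, with little mass where the probability η of a code bit is near 0, 1/2 or 1. An explicit rescaling of the margin, which involves the input density, then estimates η with an asymptotically Gaussian error of mean square (2ν/d+o(1/d)) E[η(1−η)max(η,1−η)]. If the input density has bounded ratio and η has a continuous density, no monotone recalibration improves this constant. For posteriors with a bounded density on the simplex, we show that the plain one-vs-all SVM, which is Fisher inconsistent, has limiting excess error O(1/d), and we compute the leading term.

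**Keywords:** Support Vector Machines, Output Codes, Conditional Probabilities, One-vs-All Classification.

## 1 Introduction and Notation

An output code reduces a problem with Q classes to S binary problems [4, 1]. Given a matrix $M\in\{-1,1\}^{Q\times S}$, an example of class q receives the label $m_{qs}$ in the s-th problem. A real function $f_s$ is trained on each problem, and the vector of margins is decoded into a class. Passerini, Pontil and Frasconi [13] decode by turning each SVM margin into a probability with Platt's sigmoid [14]. Their derivation supposes that $f_s(x)$ holds everything that x says about the s-th bit. We ask how much it really holds.

The standard theory suggests that it holds only a sign. The population minimizer of the hinge loss is the Bayes classifier [10], and the sparseness of the SVM is tied to its failure to estimate probabilities [19, 3]. In a region where no class has probability above 1/2, all one-vs-all population margins equal −1, so this scheme is Fisher inconsistent [8]. It nevertheless performs well in experiments [16]. Analyses of decoders that are given exact bit probabilities, such as [7], do not explain this, because they leave open what an SVM supplies.

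In this paper we study the vanishing difference between the margin and its limit ±1. For Matérn kernels in high dimension, this difference is proportional to the odds of the minority label, up to Gaussian noise whose variance we compute. With the Laplace kernel, the resulting probability is as accurate as an average of between d and 2d labels. The results concern fixed parameters, take the sample size to infinity first, and require the distributional conditions stated in the theorems.

The high frequencies of a kernel are known to act as a ridge penalty in least squares interpolation [9, 2, 6], and we borrow this idea. In that setting, Laplace interpolation is inconsistent in fixed dimension [15]. An excess risk of order 1/d was predicted in [11] by treating the eigenfunctions as Gaussian variables, while the rigorous lower bounds of [15, 6] do not give the dependence on d. Our analysis uses no Gaussian model and treats the nonsmooth SVM problem. A link function derived from a smoothed hinge loss was fitted to SVM outputs in [21]. We know of no earlier determination of the accuracy of such a link, or of the limiting error of the one-vs-all Matérn SVM.

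Section 2 gives the probability estimate, its error and its optimality. Section 3 treats one-vs-all decoding. Section 4 contains the proofs.

The training set consists of n independent examples. We call their distribution *regular* if the input X has a density p on ℝ^d, and p and the class posteriors are continuous at almost every point where p>0. For a binary problem with labels y=±1 we write

$$\eta(x)=P(y=1|x),\qquad \theta=\max(\eta,1-\eta),\qquad \rho=\frac{1-\theta}{\theta},\qquad r=\operatorname{dist}(\eta,\{0,\tfrac12,1\}).$$

The kernel is $K(x,x')=k(x-x')$, where

$$\hat k(\xi)=\int k(x)e^{-2\pi i\xi\cdot x}dx=k_0(\gamma^2+|\xi|^2)^{-\nu-d/2},\qquad \kappa:=2\nu/d .$$

Here $k_0,\gamma,\nu>0$. The Laplace kernel is the case ν=1/2. The SVM is the minimizer f of

$$\tfrac12\|f\|_K^2+C\sum_{i=1}^n(1-y_if(x_i))_+ .$$

Neither K nor C>0 depends on n.

## 2 Conditional Probabilities Based on Margins

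Let $\omega_d$ be the volume of the unit ball, and let clip denote truncation to [0,1]. Define

$$\tau_n(x)=Ck_0\,\omega_d^{1+\kappa}\kappa^{-1}(np(x))^{-\kappa},\tag{1}$$

$$\hat\eta(x)=\frac{\operatorname{clip}\frac{1+f(x)}{\tau_n(x)}}{\operatorname{clip}\frac{1+f(x)}{\tau_n(x)}+\operatorname{clip}\frac{1-f(x)}{\tau_n(x)}}.\tag{2}$$

Asymptotically, $\tau_n(x)/C$ is the mass of $\hat k$ outside the ball of volume np(x). The estimate (2) is a nondecreasing function of the margin, and it reads $(1-|f|)/\tau_n$ as the odds ρ. For a code, a subscript s refers to the s-th binary problem.

**Theorem 1** *Suppose that the distribution is regular and that $P(r_s(X)\le z)\le\Gamma z$ for all s and z>0. There is a constant A, depending only on ν, Γ and S, with the following properties.*

*(i) For each s,*
$$\limsup_{n\to\infty}\Big|E(\hat\eta_s(X)-\eta_s(X))^2-\frac{2\nu}{d}E[\theta_s\eta_s(1-\eta_s)]\Big|\le Ad^{-12/11}.$$

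*(ii) Let $\ell_n(x)$ be the bounded Lipschitz distance between the law of $\kappa^{-1/2}(\hat\eta_s(x)-\eta_s(x))_{s\le S}$ and the centered normal law with covariance*
$$\Sigma_{ss'}(x)=\operatorname{Cov}(1\{y_s=1\},1\{y_{s'}=1\}\mid x)\;\theta_s\theta_{s'}\,\frac{\log\theta_s-\log\theta_{s'}}{\theta_s-\theta_{s'}},$$
*where the quotient is $1/\theta_s$ if $\theta_s=\theta_{s'}$. Then $\limsup_n E\,\ell_n(X)\le Ad^{-1/11}$.*

The variance κθη(1−η) is that of an average of d/(2νθ) independent labels. It does not depend on C, on the width of the kernel, or on the input density.

One might hope to do better by fitting the link to data, with an increasing sigmoid or with isotonic regression [20]. The next theorem rules this out even for a link chosen with full knowledge of the distribution.

**Theorem 2** *Fix ν and Γ. For each d take a regular binary problem in which the positive values of p differ by a factor of at most Γ. Suppose that η(X) has the same continuous density on [0,1] for all d. Put*
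$$R_{n,d}=E\inf_{\psi}E_X\big(\psi(f(X))-\eta(X)\big)^2,$$
*where the infimum is over nondecreasing ψ and is taken separately for each training set. As d→∞, both $d\liminf_nR_{n,d}$ and $d\limsup_nR_{n,d}$ tend to $2\nu E[\theta\eta(1-\eta)]$.*

## 3 The Error of One-vs-All Decoding

In the one-vs-all code, $\eta_q$ is the posterior probability of class q. The usual decoder outputs $\arg\max_qf_q(x)$. Since the scale (1) is common to all classes, this class also maximizes $\hat\eta_q(x)$. The decoder therefore uses the estimates (2) without needing to know p.

Let $\eta_*$ be the largest posterior, Δ the gap between the two largest, and $\mathcal N$ the standard normal distribution function.

**Theorem 3** *Let Q≥3. Suppose that the distribution is regular and that $(\eta_1(X),\dots,\eta_{Q-1}(X))$ has a density bounded by Γ. Let $\mathcal R_n$ be the expected error of the one-vs-all SVM minus the Bayes error. Then*
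$$\limsup_{n\to\infty}\left|\mathcal R_n-E\left[\Delta\,\mathcal N\!\left(\frac{-\Delta}{\sqrt{2\kappa\,\eta_*(1-\eta_*)}}\right)\right]\right|\le Ad^{-17/16},$$
*where A depends only on ν, Γ and Q. In particular, $\limsup_n\mathcal R_n\le A/d$.*

For example, take three classes, a posterior vector uniformly distributed on the simplex, and the Laplace kernel. No class has a majority on a quarter of the inputs, and breaking the population tie at random there would give excess error 1/36. The density of $(\Delta,\eta_*)$ at Δ=0 equals 12 for $\eta_*\in(1/3,1/2)$, and $\int_0^\infty z\,\mathcal N(-z)dz=1/4$. The actual limiting excess error is therefore

$$\frac{6}{d}\int_{1/3}^{1/2}z(1-z)\,dz+o(1/d)=\frac{13}{54\,d}+o(1/d).$$

So the inconsistency of one-vs-all is real, but here its cost vanishes as the dimension grows.

## 4 Local Analysis of the Margin

The three theorems follow from an expansion of the margin as a linear smoother of the labels, in the spirit of the equivalent kernel of a spline [18]. We first fix the setting and recall the tools.

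### 4.1 Background and Local Setting

The optimality conditions of the SVM give

$$f=C\sum_ic_iK(x_i,\cdot),\qquad y_ic_i\in[0,1],$$

with $y_ic_i=1$ if $y_if(x_i)<1$ and $c_i=0$ if $y_if(x_i)>1$. Comparison with the zero function gives $\|f\|_K^2\le2Cn$.

In Sections 4.1 and 4.2, A denotes constants that depend **only on ν**. The symbols O(·) and o(·) refer to n→∞ and may depend on everything else. We assume that d is large in terms of ν, since otherwise Theorems 1 and 3 are trivial, and then that n is large. Set

$$T=\frac{\log d}{d},\quad \varepsilon=d^{-2/5},\quad L=d^2,\quad t=d^{-5},\quad \iota=d^{-10},\quad \delta=d^{-14}.$$

Fix a continuity point $x_0$ with $p(x_0)>0$ and $r(x_0)\ge d^{-2}$. By symmetry, assume $\eta(x_0)>1/2$. Write θ and ρ for the values at $x_0$, and $\rho_i=\rho(x_i)$. Note that $\min(\rho,1-\rho)\ge r(x_0)$.

A cube B centered at $x_0$ is *admissible* if $p\ge(1-\iota)\sup_Bp$ on B, and if η(·), ρ(·) and the vector of class posteriors (in $\ell_1$) vary by at most ι on B. All sufficiently small cubes are admissible. Fix one and put

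$$N=n|B|\sup_Bp,\qquad P_n[\Phi]=\frac1N\sum_{x_i\in B}\Phi(x_i,y_i).$$

We write $1_\pm$ for the indicator of y=±1. Let $c_i^*=(1\{y_i=1\}-\eta(x_i))/\theta(x_i)$. In B this equals $\rho_i$ on positive examples and −1 on negative ones. Given $x_i$, it has mean zero and variance $\rho_i$.

We regard B as a torus. Integrals, convolutions and $L^q$ norms refer to its uniform probability measure. Write $h=\sum_\xi h_\xi e_\xi$, with $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and ξ in the dual lattice, and put

$$u_\xi=\omega_d|\xi|^d|B|/N .$$

The number of frequencies with $u_\xi\le u$ is (1+o(1))Nu, uniformly for $u\ge n^{-1/2}$. Subscripts such as $h_{\le L}$ denote projection on the corresponding range of $u_\xi$.

Let τ be the quantity (1) with np(x) replaced by LN/|B|. Then $|\tau/\tau_n(x)-1|\le AT$ on B. Define

$$\lambda_\xi=\frac{CN\hat k(\xi)}{|B|\tau},\qquad \|h\|_\lambda^2=\sum_\xi\frac{|h_\xi|^2}{\lambda_\xi}.$$

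All test functions h below are real and have $\|h\|_\lambda<\infty$. We have $\|1\|_\lambda\to0$, $\lambda_0=O(n^2)$, and

$$\lambda_\xi\le\kappa L^\kappa u_\xi^{-1-\kappa},\tag{3}$$

with asymptotic equality when $u_\xi$ is bounded away from zero. Now define

$$g=\frac1N\sum_{u_\xi>L}\lambda_\xi e_\xi,\qquad G=G_\theta=\frac1N\sum_{u_\xi\le L}\frac{\lambda_\xi}{1+\theta\lambda_\xi}e_\xi,\qquad Z=\sum_{x_j\in B}c_j^*G(\cdot-x_j).$$

The normalized sums over ξ converge to integrals in u. This gives

$$g(0)\to1,\qquad N\|g\|_2^2\le\kappa^2/L,\qquad \frac1N\sum_{\delta<u_\xi\le L}\lambda_\xi\le AT,\qquad \|G\|_\infty\le AT.\tag{4}$$

Since $|u^\kappa-1|\le AT$ for $d^{-3}\le u\le L$, it also gives, for $\theta,\theta'\in[1/2,1]$,

$$\left|N\!\int G_\theta G_{\theta'}-\int_0^\infty\frac{\kappa^2\,du}{(u+\kappa\theta)(u+\kappa\theta')}\right|\le A\kappa T.\tag{5}$$

The last integral equals $\kappa(\log\theta-\log\theta')/(\theta-\theta')$. Bernstein's inequality now yields

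$$P(|Z(x)|>z)\le2\exp\!\Big(-\frac{z^2}{A(1/d+Tz)}\Big).\tag{6}$$

The same holds at a sample point, apart from its own term, which is at most AT. Thus the event |Z|>ε/4 contributes at most $A\exp(-d^{1/5}/A)$ to moments of Z of order up to four, both at fixed points and at sample points.

We use symmetrization and contraction with a penalty [12]. Let Φ be 1-Lipschitz, $\mathcal S$ a set of examples, pen any nonrandom penalty, and $\sigma_i$ independent random signs. Put $U_h=\sum_i1_{\mathcal S}(x_i,y_i)\Phi(h(x_i))$. For either sign,

$$E\sup_h\{\pm(U_h-EU_h)-2\,\mathrm{pen}(h)\}\le2E\sup_h\Big\{\sum_i\sigma_i1_{\mathcal S}(x_i,y_i)h(x_i)-\mathrm{pen}(h)\Big\}.\tag{7}$$

### 4.2 A Linear Expansion of the Margin

**Theorem 4** *On every admissible cube, for all large n:*

*(a) $E\int(\hat\eta-\eta)^2\le AT$;*

*(b) if $r(x_0)\ge2\varepsilon$, then $E\int(\hat\eta-\eta-\theta^2Z)^2\le Ad^{-6/5}\log d$.*

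The proof needs five lemmas. The first says that the highest frequencies act on the sample as the identity matrix. For a vector b, let $g_b=\sum_{x_j\in B}b_jg(\cdot-x_j)$. Then $\langle g_b,h\rangle_\lambda=P_n[b\,h_{>L}]$.

**Lemma 4.1** *The variable $\Omega=\sup_{\|b\|_\infty\le1}P_n|g_b-b|$ satisfies $E\Omega\le Ad^{-2}$.*

**Proof:** By duality, $\sup_b\|g_b\|_1=\sup_{|h|\le1}\sum_{x_j\in B}|g*h(x_j)|$. By (3) and (7), its expectation is at most $\kappa/L+2\sqrt N\|g\|_2$.

Let J contain each index independently with probability 1/2. Then

$$\sum_{j\ne i}b_jg(x_i-x_j)=4E_J\big[1\{i\notin J\}\,g_{b1_J}(x_i)\big].$$

Condition on J and its points, and apply (7) to the remaining points. The conditional expectation of $\sup_bP_n[1_{J^c}|g_{b1_J}|]$ is at most

$$\sup_b\|g_{b1_J}\|_1+\frac2N\,\#\{j\in J:x_j\in B\}\sqrt N\|g\|_2 .$$

By (4), $E\Omega\le4(\kappa/L+4\kappa/\sqrt L)+|g(0)-1|$. □

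At the lowest frequencies the regularizer is too weak to control the noise, and the hinge loss controls only an $L^1$ norm. The next lemma shows that these two together suffice. Call a random linear functional μ *diffuse* if

$$P(|\mu(\varphi)|>z)\le A\exp(-z/(A\sqrt\alpha))$$

whenever α≤1 and φ is a real trigonometric polynomial with $\max(\|\varphi\|_\infty,\|\varphi\|_2^2)\le N\alpha$.

**Lemma 4.2** *If μ is diffuse, there is a random variable Ξ with $E\Xi^2\le t^2$ such that $|\mu(h_{\le\delta})|\le t\|h\|_1+\Xi\|h\|_\lambda$ for all h.*

**Proof:** Put $\delta_j=2^{-j}\delta$, and consider the shells $\delta_j<u_\xi\le2\delta_j$ for those j≥1 with $\delta_j\ge n^{-1/2}$. Let $\varphi_j$ be the sum of the characters in shell j, and let $Y_j(x)=\mu(\varphi_j(\cdot-x))$. The shell contributes $\int Y_jh$.

We use a classical filter [17]. Convolve the indicators of the centered Euclidean balls of radii (d+1)z and dz, and divide by the volume of the smaller ball. The result lies in [0,1], equals 1 for |ξ|≤z, and vanishes for |ξ|≥(2d+1)z. By Cauchy–Schwarz and Plancherel, its inverse transform has $L^1(\mathbb R^d)$ norm at most $(1+1/d)^{d/2}<2$.

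Choose z so that the radius (2d+1)z corresponds to $u=\delta_j$. Let $h^j$ be h minus its filtered version. Then $\int Y_jh=\int Y_jh^j$ and, using (3),

$$\|h^j\|_1\le3\|h\|_1,\qquad\|h^j\|_2\le(2d+1)^d\delta_j^{-1}\|h\|_\lambda .$$

With $t_j=2^{-j/4}t/40$, it follows that

$$\Big|\int Y_jh\Big|\le3t_j\|h\|_1+(2d+1)^d\delta_j^{-1}\big\|Y_j1\{|Y_j|>t_j\}\big\|_2\|h\|_\lambda .$$

We have $\sum_j3t_j\le t/2$. Diffuseness with $\alpha=4\delta_j$ gives

$$E\|Y_j1\{|Y_j|>t_j\}\|_2^2\le A\exp(-d^22^{j/4}/A).$$

For large d, the coefficients of $\|h\|_\lambda$ therefore sum to a variable with root mean square at most t/2.

Treat the remaining central ball in the same way, with threshold t/2, no filter, and $\|h\|_2^2\le\lambda_0\|h\|_\lambda^2$. Here $\alpha=O(n^{-1/2})$, so the tail is smaller than every power of n. □

**Lemma 4.3** *Let h range either over all test functions, with V=1, or over those with $h=h_{\le L}$, with V=T.*

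*(a) Suppose that the pairs $(x_i,\sigma_i)$ are independent and identically distributed, with $|\sigma_i|\le1$ and $E[\sigma_i|x_i]=0$. Then $|P_n[\sigma h]|\le t\|h\|_1+\Xi\|h\|_\lambda$ for all h, where $E\Xi^2\le AV$.*

*(b) Let Φ≥0 be 1-Lipschitz with Φ(0)=0, and let β>0. There is a random variable R≥0 with $ER\le AV/\beta$ such that, for all h,*
$$\theta\int\Phi(h)\le P_n[1_+\Phi(h)]+3t\|h\|_1+\beta\|h\|_\lambda^2+R.$$

**Proof:** The functional $P_n[\sigma\,\cdot]$ is diffuse by Bernstein's inequality, so Lemma 4.2 handles $h_{\le\delta}$. For the other frequencies use Cauchy–Schwarz, the bound $E|P_n[\sigma e_\xi]|^2\le1/N$, and (4). This proves (a).

For (b), admissibility gives $EP_n[1_+\Phi(h)]\ge\theta\int\Phi(h)-t\|h\|_1$. Apply (7), divided by N, with the penalty $t\|h\|_1+\beta\|h\|_\lambda^2/2$. By (a), its right side is at most $E\Xi^2/\beta$. □

Let F be the even convex function with F(0)=0 whose second derivative is 1 on [0,ε/2], is 0 on [ε,∞), and is linear in between. Put $\chi(z)=z-F'(z)$. Then $|F'(z)|\le\min(|z|,\varepsilon)$, the function χ vanishes on [−ε/2,ε/2], and χ′ takes values in [0,1] and is (2/ε)-Lipschitz.

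**Lemma 4.4** *For every random test function h,*
$$E\Big|\int\chi(Z)h\Big|\le At\big(E\|h\|_1+(E\|h\|_\lambda^2)^{1/2}\big).$$

**Proof:** We show that $\mu(\varphi)=\int\varphi\,(\chi(Z)-E\chi(Z))$ is diffuse. Let $Z^j$ be Z without example j, and let $d_j=\int\varphi\,(\chi(Z)-\chi(Z^j))$. Then $|d_j|\le\|\varphi\|_2\|G\|_2\le\sqrt\alpha$. For $x_j\in B$, Taylor's formula also gives

$$|d_j|\le|G*(\varphi\chi'(Z^j))|(x_j)+\varepsilon^{-1}(G^2*|\varphi|)(x_j).$$

The Fourier coefficients of G are at most 2/N. Integrating over example j, we get, whatever the other examples are,

$$nE_jd_j^2\le2N\|\varphi\|_2^2\big(4N^{-2}+\varepsilon^{-2}\|G\|_2^4\big)\le A\alpha.\tag{8}$$

The Doob martingale of μ(φ) thus has increments at most $2\sqrt\alpha$ and total conditional variance at most Aα. Bernstein's inequality for martingales [5] shows that μ is diffuse.

Lemma 4.2 bounds $\mu(h_{\le\delta})$. By (6), both $\sup_x|E\chi(Z(x))|$ and $E\|\chi(Z)\|_2^2$ are at most $A\exp(-d^{1/5}/A)$. Since $\|h_{>\delta}\|_2\le\delta^{-1}\|h\|_\lambda$, the remaining terms satisfy the stated bound too. □

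The last lemma separates the cube from the rest of the space. Let $\zeta,\tilde\zeta$ be smooth functions with values in [0,1], supported in the interior of B, with $\tilde\zeta=1$ near the support of ζ. Put

$$w=(f-1)/\tau,\qquad v=\zeta w,\qquad\tilde v=\tilde\zeta w,\qquad\mathcal E(h)=\|h\|_\lambda^2+\|h\|_1,\qquad a=\frac1{12d}.$$

**Lemma 4.5** *For every h,*
$$P_n[\zeta ch]=\langle v,h\rangle_\lambda+O(n^{-a})\big(\mathcal E(\tilde v)+\mathcal E(h)+\|h\|_1^2\big).\tag{9}$$
*Moreover,*
$$\|v\|_\lambda^2\le P_n[cv]+O(n^{-a})\mathcal E(\tilde v).\tag{10}$$

**Proof:** Let $\mathcal W$ be the Fourier multiplier $1/\hat k$ on ℝ^d. Then $\mathcal Wf$ is the measure with mass $Cc_i$ at $x_i$. All sufficiently high derivatives of $1/\hat k$ are integrable, so the kernel of $\mathcal W$ is a rapidly decreasing function away from the origin.

Extend $\tilde v$ periodically. The function $f-1-\tau\tilde v$ is $O(\sqrt n)$ everywhere and vanishes near the support of ζ. On that support its image under $\mathcal W$ is therefore $O(\sqrt n)$. Also $\mathcal W1$ is constant. Pairing with ζh and dividing by CN gives

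$$P_n[\zeta ch]=\langle\tilde v,\zeta h\rangle_\lambda+O(n^{-1/2})\|h\|_1.\tag{11}$$

Let $\mathcal L$ be the multiplier $\lambda_\xi^{-1/2}$ on the torus. The mean value theorem gives

$$|\lambda_\xi^{-1/2}-\lambda_{\xi'}^{-1/2}|\le O(1)\,\lambda_{\xi'}^{-1/2}(1+|\xi'|)^{-1}(1+|\xi-\xi'|)^{\nu+d/2}.$$

The Fourier coefficients of ζ decrease rapidly. Apply Young's inequality and split the resulting sum at $|\xi|=n^a$, using $1/\lambda_\xi=O(\tau/n)(1+|\xi|)^{2d}$ and $|h_\xi|\le\|h\|_1$. We obtain

$$\|\mathcal L(\zeta h)-\zeta\mathcal Lh\|_2^2\le O(1)\sum_\xi\frac{|h_\xi|^2}{\lambda_\xi(1+|\xi|)^2}\le O(n^{-2a})\big(\|h\|_\lambda^2+\tau n^{-1/2}\|h\|_1^2\big).$$

For $h=\tilde v$ this is $O(n^{-2a})\mathcal E(\tilde v)$, because $\tau\|\tilde v\|_1=O(\sqrt n)$. We may thus move ζ across the inner product in (11), which gives (9).

For (10), take $h=\tilde v$ in (11). Up to the stated error, $\langle\tilde v,\zeta\tilde v\rangle_\lambda$ equals $\int\zeta(\mathcal L\tilde v)^2$ and $\|v\|_\lambda^2$ equals $\int\zeta^2(\mathcal L\tilde v)^2$. Finally, $\zeta^2\le\zeta$. □

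**Proof of Theorem 4.** We bound a local objective from above and from below, with an error much smaller than 1/d.

*Step 1: a first bound.* Put $b_i=c_i-c_i^*$ and

$$\psi_i(z)=\max_{-\rho_i\le b\le1-\rho_i}(-bz)\ \ge\ |z|/(2d^2).$$

For a positive example in B, the optimality conditions say $-b_iw(x_i)=\psi_i(w(x_i))$. For a negative example, $b_i\in[0,1]$, and $b_i>0$ forces $w(x_i)\le-2/\tau$. So (10) gives

$$\|v\|_\lambda^2+P_n[1_+\psi(v)]+\frac2\tau P_n[1_-\zeta b]\le P_n[c^*v]+O(n^{-a})\mathcal E(\tilde v).\tag{12}$$

Apply Lemma 4.3(a) on the right, and Lemma 4.3(b) with Φ=|·| and β=1 on the left. This yields

$$\frac14\|v\|_\lambda^2+\frac{\|v\|_1}{8d^2}+\frac2\tau P_n[1_-\zeta b]\le\frac{\Xi^2}2+R+O(n^{-a})\mathcal E(\tilde v).$$

Iterate along 24d+3 nested cutoffs, the last of which equals 1 on a fraction 1−ι of B. At the start $\mathcal E=O(n^2)$, since $\|f\|_K^2\le2Cn$ and a smooth cutoff maps the Sobolev space on ℝ^d boundedly into the periodic one. Each step gains a factor $n^{-a}$. For the last pair of cutoffs, which we keep from now on,

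$$E\mathcal E(\tilde v)=O(1),\quad E\|v\|_\lambda^2\le A,\quad E\|v\|_1\le Ad^2,\quad EP_n[1_-\zeta b]=o(1).\tag{13}$$

*Step 2: the upper bound.* Define

$$J=\tfrac12\|v\|_\lambda^2-P_n[c^*v]+P_n[1_+\psi(v)]+\tfrac12P_n[c^{*2}].$$

Let $\tilde c_i=c_i^*-1_+F'(Z(x_i))$ and $h=Z-\rho+g_{\tilde c}$. We have $E\|Z\|_\lambda^2\le G(0)\le AT$ and $\|g_{\tilde c}\|_\lambda^2\le P_n[\tilde c^2]+4\Omega$. Hence the error in (9) has expectation o(1).

Combine (12), (9) and the inequality $-\frac12\|v\|_\lambda^2\le\frac12\|h\|_\lambda^2-\langle v,h\rangle_\lambda$. Since $\zeta c=c^*-(1-\zeta)c^*+\zeta b$, we get

$$EJ\le E\Big\{\tfrac12\|h\|_\lambda^2-P_n[c^*h]+\tfrac12P_n[c^{*2}]+P_n\big[(1_++1-\zeta+1_-\zeta b)|h|\big]\Big\}+o(1).$$

On the sample we may replace h by $Z-\rho+\tilde c$, at a cost of at most AΩ. On positive examples this quantity is $\chi(Z)+\rho_i-\rho$, and on the whole sample its mean square is at most A. By (6), (13), Lemma 4.1 and Cauchy–Schwarz, the last term in braces has expectation at most $Ad^{-2}$.

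The terms containing $\tilde c$ and $c^{*2}$ combine to

$$\tfrac12P_n[(\tilde c-c^*)^2]\le\tfrac12P_n[1_+Z^2].$$

Separating the term of example i in $Z(x_i)$ gives $EP_n[1_+Z^2]\le\theta E\int Z^2+AT^2$. Therefore

$$EJ\le E\mathcal Q+AT^2,\qquad \mathcal Q:=\tfrac12\|Z\|_\lambda^2-P_n[c^*Z]+\tfrac\theta2\int Z^2 .\tag{14}$$

By the definition of G,

$$\langle Z,h\rangle_\lambda+\theta\int Zh=P_n[c^*h]\quad\text{whenever }h=h_{\le L}.\tag{15}$$

Taking h=Z shows that $\mathcal Q\le0$.

*Step 3: the lower bound.* Write $v=H-\rho+v_{>L}$, with $H=\rho+v_{\le L}$. By (3) and (13),

$$E\|v_{>L}\|_2^2\le Ad^{-3},\qquad E\|H\|_1\le Ad^2.\tag{16}$$

Let $c'=c^*+b'$, where $b_i'\in[-\rho_i,1-\rho_i]$ on positive examples and $b_i'=0$ on negative ones. On positive examples $\psi_i(v)\ge-b_i'v$. Also,

$$\tfrac12\|v_{>L}\|_\lambda^2-P_n[c'v_{>L}]\ge-\tfrac12\|g_{c'}\|_\lambda^2\ge-\tfrac12P_n[c'^2]-\tfrac12\Omega .$$

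Expanding $c'^2$, we obtain

$$J\ge\tfrac12\|H-\rho\|_\lambda^2-P_n[c^*H]+\rho P_n[c^*]-P_n[b'H+\tfrac12b'^2]-\iota P_n[1]-\tfrac12\Omega .$$

This holds simultaneously for all b′, so we may maximize over b′. Put

$$\Psi_i(z)=\max_{-\rho_i\le b\le1-\rho_i}(-bz-b^2/2).$$

Using $EP_n[c^*]=0$, $\|1\|_\lambda\to0$ and (14), we conclude that

$$E\big\{\tfrac12\|H\|_\lambda^2-P_n[c^*H]+P_n[1_+\Psi(H)]\big\}\le E\mathcal Q+AT^2.\tag{17}$$

The piecewise linear loss ψ has been replaced by Ψ, which is quadratic near zero.

*Step 4: part (a).* Let [z] denote truncation to [ρ−1,ρ], and $[z]_i$ truncation to $[\rho_i-1,\rho_i]$. Then $\Psi_i'(z)=[z]_i$ and $\Psi_i(z)\ge[z]^2/2-\iota$. Lemma 4.3(a) with V=T, together with (16) and (17), gives

$$E\|H\|_\lambda^2+EP_n[1_+\Psi(H)]\le AT.\tag{18}$$

Lemma 4.3(b) with $\Phi=[\cdot]^2/2$ and β=1 now gives $E\int[H]^2\le AT$.

By (13), the set where ζ=1 and f≤0 has expected measure O(τ)=o(1). Elsewhere on {ζ=1},

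$$\hat\eta=\frac1{1+\hat\rho},\qquad\hat\rho=\operatorname{clip}\frac{1-f}{\tau_n},\qquad|\hat\rho-\rho+[H]|\le|v_{>L}|+AT.\tag{19}$$

This proves (a).

*Step 5: part (b).* Now $\min(\rho,1-\rho)\ge2\varepsilon$. Comparing derivatives gives

$$\Psi_i(z)-F(z)\ge\tfrac12(|[z]_i|-\varepsilon)_+^2.\tag{20}$$

Lemma 4.3(b) with Φ=F/ε and β=1, together with (16) and (18), gives

$$EP_n[1_+F(H)]\ge\theta E\!\int F(H)-A\varepsilon T .$$

Put D=H−Z and $\mathcal B=F(H)-F(Z)-F'(Z)D\ge0$. By (15),

$$\tfrac12\|H\|_\lambda^2-P_n[c^*H]+\theta\!\int\! F(H)=\mathcal Q+\tfrac12\|D\|_\lambda^2+\theta\!\int\!\mathcal B-\theta\!\int\!\chi(Z)D-\theta\!\int\!\big(\tfrac12Z^2-F(Z)\big).$$

By Lemma 4.4 and (6), the last two terms have expected absolute value at most $Ad^{-3}$. Substituting in (17),

$$E\|D\|_\lambda^2+E\!\int\mathcal B+EP_n[1_+(\Psi-F)(H)]\le A\varepsilon T.\tag{21}$$

Where |Z|≤ε/4 we have $\mathcal B\ge\frac12\min(|D|,\varepsilon/4)^2$. Hence $E\int\min(D^2,4\varepsilon^2)\le A\varepsilon T$.

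For the large values of D, let $\Phi(z)=\frac12(|[z]|-2\varepsilon)_+^2$. At a positive example with $|Z(x_i)|\le\varepsilon/4$, inequality (20) gives $\Phi(D)\le(\Psi_i-F)(H)$. So $EP_n[1_+\Phi(D)]\le A\varepsilon T$. Apply Lemma 4.3(b) to D, with $\beta=\varepsilon^{-1/2}$, and use (21). This gives $E\int\Phi(D)\le A\sqrt\varepsilon\,T$. Since $[D]^2\le2\min(D^2,4\varepsilon^2)+4\Phi(D)$,

$$E\int[D]^2\le A\sqrt\varepsilon\,T=Ad^{-6/5}\log d .$$

When |Z|≤ε, we have $|[H]-Z|\le2|[D]|$. By (6), (16) and (19), the mean square of $\hat\rho-\rho+Z$ obeys the same bound. Finally, because θ=1/(1+ρ),

$$\Big|\frac1{1+\hat\rho}-\theta-\theta^2Z\Big|\le A(|\hat\rho-\rho+Z|+Z^2),$$

and $EZ^4\le Ad^{-2}$ by (6). This proves (b). □

### 4.3 From the Local Expansion to the Global Error

Constants may now also depend on Γ, and on S or Q. We use the following observation. Suppose that the functions $\Phi_n$ are uniformly bounded, and that for almost every $x_0$ with $p(x_0)>0$, the upper limit of their averages over each small cube centered at $x_0$ is at most $\Phi(x_0)$. Then $\limsup_nE\Phi_n(X)\le E\Phi(X)$. Indeed, by Lebesgue differentiation, every weak-* limit of $\Phi_n$ is at most Φ almost everywhere on {p>0}. The local bounds below are meant in this sense.

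**Proof of Theorem 1.** By (5), the variance of $\theta^2Z(x)$ is within AT/d of κθη(1−η). At points with r≥2ε, Theorem 4(b) and Cauchy–Schwarz show that the local mean square error differs from this value by at most $Ad^{-11/10}\sqrt{\log d}$. By Theorem 4(a), points with $d^{-2}\le r<2\varepsilon$ contribute at most AεT. The remaining points have probability at most $\Gamma d^{-2}$. This proves (i).

For (ii), discard the set where some $r_s<2\varepsilon$, which has probability at most Aε. Elsewhere, $\kappa^{-1/2}(\theta_s^2Z_s(x))_s$ is a sum of independent centered vectors of length at most $A\sqrt d\,T$. By (5), its covariance is within AT of Σ(x). Lindeberg's replacement argument, applied to a smoothed test function, bounds its distance to the normal law by $A(\sqrt d\,T)^{1/3}+A\sqrt T$. The remainder in Theorem 4(b) adds at most $Ad^{-1/10}\sqrt{\log d}$. □

**Proof of Theorem 2.** Here o(·) and $o_P(\cdot)$ refer to n→∞ followed by d→∞. Replacing $\tau_n(x)$ by one of its values changes $\hat\eta$ by at most A/d. After this replacement $\hat\eta$ is a nondecreasing function of f, so Theorem 1 gives the upper bound.

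For the lower bound we truncate the loss, which allows us to ignore events of probability o(1). Outside such an event $\hat\eta\notin\{0,\frac12,1\}$, and f is then an increasing function of $\hat\eta$. It therefore suffices to consider $\psi(\hat\eta)$, with ψ nondecreasing and valued in [0,1].

Since ψ may depend on the training set, we need the normal approximation conditionally on it. By Vitali's theorem, finitely many disjoint admissible cubes with $r(x_0)\ge2\varepsilon$ cover probability 1−o(1). In each cube, repeat the calculation (8) with φ=1 and with χ replaced by any smooth compactly supported Φ. For fixed d it gives $\operatorname{Var}\int\Phi(Z)=O(1/n)$. So the distribution of Z over the cube approaches its expectation, in probability, as n→∞.

Given the training set, we can therefore couple X with a standard normal variable W that is independent of the cube containing X and approximates the standardized Z(X). Draw η′ independently from the law of η(X) in that cube, and treat the uncovered set as one more cell. By Theorem 4(b), the pair $(\eta(X),\hat\eta(X))$ is within $o_P(\sqrt\kappa)$ of (η′,U), where

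$$U=\eta'+\sqrt\kappa\,\sigma(\eta')W,\qquad\sigma^2(z)=z(1-z)\max(z,1-z).$$

Here η′ has the law of η(X), and η′, W and the training set are independent.

If η′ is restricted to a compact subinterval of (0,1), the density of U is bounded uniformly in d. On that event, monotonicity bounds the expectation of ψ(U+z)−ψ(U−z) by a constant times z. Hence $\psi(\hat\eta)-\psi(U)=o_P(\sqrt\kappa)$, uniformly in ψ. For each Λ>0,

$$E\min\{\kappa^{-1}(\psi(\hat\eta)-\eta)^2,\Lambda\}\ge E\min\{\kappa^{-1}(\psi(U)-\eta')^2,\Lambda\}-o(1).$$

The density of $(U,(\eta'-U)/\sqrt\kappa)$ converges almost everywhere, and hence in $L^1$. In the limit, U has the law of η(X), and given U the second coordinate is centered normal with variance $\sigma^2(U)$. Shifting a centered normal variable cannot decrease its truncated second moment. So the right side is at least $E\min\{\sigma^2(\eta')W^2,\Lambda\}-o(1)$. Let Λ→∞. □

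**Proof of Theorem 3.** Put $\Delta_q=\eta_*-\eta_q$, $\Delta_0=d^{-1/2}\log d$ and $e_0=d^{-6/5}\log d$. The chosen class $\hat q$ maximizes $\hat\eta_q$. So its regret $\Delta_{\hat q}$ is at most $2\max_q|\hat\eta_q-\eta_q|$, and it is either zero or at least Δ.

Let $\mathcal I$ be the set where some $r_q<2\varepsilon$. For Q≥3, the hyperplanes $\eta_q=\eta_{q'}$ in the simplex are transversal to those on which one coordinate is constant. Hence $P(\mathcal I,\ \Delta\le z)\le A\varepsilon z$. Outside a set of probability $Ad^{-2}$, Theorem 4(a) bounds the local expected regret by $A\min(\sqrt T,T/\Delta)$. Thus $\mathcal I$ contributes at most $A\varepsilon T\log d$.

Outside $\mathcal I$, use Theorem 4(b). By (6) and Chebyshev's inequality, a class with $\Delta_q>\Delta_0$ is chosen with local probability at most $A(d^{-3}+e_0/\Delta_q^2)$. Since $P(0<\Delta_q\le z)\le Az$, such choices contribute at most $Ae_0\log d$. The set where three classes are within $\Delta_0$ of $\eta_*$ has probability at most $A\Delta_0^2$, so the remaining choices on that set contribute at most $A\Delta_0^3$.

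We are left with points at which exactly two classes, say 1 (the best) and 2, are within $\Delta_0$ of $\eta_*$. Both posteriors are below 1/2, because $\Delta_0<\varepsilon$ and we are outside $\mathcal I$. By (5), the variance of $\theta_1^2Z_1-\theta_2^2Z_2$ equals

$$\kappa(1-\eta_*)\{2\eta_*(1-\eta_*)+2\eta_*^2\}=2\kappa\eta_*(1-\eta_*),$$

up to a relative error $A\Delta_0$. Apply the Berry–Esseen theorem to this difference, and Chebyshev's inequality at level z to the remainders. The local probability of choosing class 2 differs from $\mathcal N\big(-\Delta/\sqrt{2\kappa\eta_*(1-\eta_*)}\big)$ by at most

$$A\big(\Delta_0+de_0+z\sqrt d+e_0/z^2\big).$$

With $z=(e_0/\sqrt d)^{1/3}$, this is at most $A(de_0)^{1/3}$. Multiplying by Δ and integrating over $\{\Delta\le\Delta_0\}$ gives an error of at most $A\Delta_0^2(de_0)^{1/3}\le Ad^{-17/16}$.

The sets that we discarded contribute at most $A(\varepsilon\Delta_0^2+\Delta_0^3+d^{-3})$ to the Gaussian expression in the theorem. This proves the first claim. The second follows because Δ has a bounded density. □

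## 5 Conclusions

Under the conditions of Theorem 1, the margin of a Matérn SVM in high dimension estimates a class probability as accurately as an average of between d/(2ν) and d/ν labels. Under those of Theorem 2, no monotone recalibration improves on this to first order. This measures how far the assumption behind likelihood decoding holds. The same expansion gives the cost of the Fisher inconsistency of one-vs-all, which is O(1/d) when the posteriors have a bounded density.

The results are asymptotic. The scale $\tau_n$ decays only as $n^{-2\nu/d}$, and the proofs give no useful sample size. They also do not cover the Gaussian kernel, an unpenalized offset, or parameters that change with n.
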